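\documentclass[onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\supp}{\operatorname{supp}}

\begin{document}

\title{The Cost of Impulsive Noise in Compressed Sensing: Computational Optimality of Lorentzian Iterative Hard Thresholding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Under Gaussian noise, fast compressed sensing algorithms are nearly as accurate as any estimator. This paper determines what happens under impulsive noise. Suppose that an arbitrary $s$-sparse signal is to be recovered to accuracy $\rho$ from random Hadamard measurements with i.i.d.\ noise $Z$. We show that the number of measurements needed for efficient recovery is
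\[
s+s^2\,\E\frac{Z^2}{s\rho^2+Z^2},
\]
up to an arbitrarily small power of $s$, whenever this number is $o(s^2)$ and the dimension is a large enough power of $s$. The upper bound is attained by Lorentzian iterative hard thresholding with a self-tuned scale. It holds for every symmetric noise law and every bounded matrix with the restricted isometry property. The lower bound holds for statistical query decoders and for every Gaussian scale mixture of polynomial dynamic range, even if the law is known. A low-degree bound accompanies it. For $\alpha$-stable noise the formula gives $s^{2-\alpha/2}$ measurements at constant accuracy, whereas an inefficient estimator needs only a nearly linear number. We also determine the value of prior information in $\alpha$-stable noise. If $k$ support locations are known, the count becomes $s+(s-k)^{2-\alpha/2}$.
\end{abstract}

\section{Introduction}
Compressed sensing (CS) recovers an $s$-sparse vector $x_0\in\R^n$ from $m\ll n$ measurements $y=\Phi x_0+z$. We scale $\Phi$ so that its entries are of order one. For Gaussian noise of level $\sigma$ the best error is $\sigma\sqrt{s/m}$, up to logarithms. Fast methods such as iterative hard thresholding (IHT)~\cite{BD} attain it under the restricted isometry property (RIP). This covers the subsampled Hadamard and Fourier operators that large problems require~\cite{RV,HR}.

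Carrillo and Barner~\cite{CB} sought the same combination of speed, generality and accuracy for impulsive noise. Building on~\cite{CBA}, they introduced Lorentzian IHT (LIHT), extended it to partially known support, and tested it on Hadamard measurements with Cauchy noise. They left open the convergence analysis and the optimal value of the Lorentzian scale.

Robust recovery has since been studied extensively. A version of IHT that estimates its scale appears in~\cite{OKK}, and Huber regression with a growing scale is analyzed under moment assumptions in~\cite{SZF}. Guarantees for nearly linear $m$ without noise moments are known for Gaussian matrices~\cite{KP} and for well-spread matrices~\cite{dOrsi}. Hadamard matrices are not well spread, since $\Phi x_0$ can vanish on all but a $1/s$ fraction of the rows. For such matrices, sparse gross errors can be corrected if the signs of $x_0$ are random~\cite{Li,NT}. Chen and De~\cite{CD} handle arbitrary signals and randomly located outliers, using about $s^2$ measurements. Computational barriers have been studied for dense regression with contaminated or heteroskedastic responses~\cite{DGKLP,DGKPX,CSch}. To our knowledge, the best error of an efficient method was unknown even for Hadamard measurements with Cauchy noise.

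In this paper we show that the answer is given by the Lorentzian weights themselves. Let $Z$ denote one noise sample, let $\rho$ be the desired $L_2$ accuracy, and define
\begin{equation}\label{mstar}
m_*(\rho)=s^2\,\E\frac{Z^2}{s\rho^2+Z^2}.
\end{equation}
When $m_*(\rho)\ll s^2$, LIHT with a self-tuned scale reaches accuracy $\rho$ from about $s+m_*(\rho)$ measurements, without knowing the noise law (Theorem~\ref{thm:liht}). No efficient statistical query decoder does so from $s^{-\epsilon}m_*(\rho)$ Hadamard measurements (Theorem~\ref{thm:lower}). This holds separately for each law in a class that contains the $\alpha$-stable, Student, Laplace and Gaussian mixture models. In this sense, one algorithm is optimal for all of them.

The obstruction is computational. For $\alpha$-stable noise of scale $\sigma$, $0<\alpha<2$, and $s\ll m\ll s^2$, we obtain the following errors up to arbitrarily small powers of $s$.
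\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|l|l|}
\hline
Decoder & Optimal error & Theorems\\ \hline
Unrestricted & $\sigma\sqrt{s/m}$ & \ref{thm:stat}\\ \hline
Efficient & $\sigma\sqrt{s/m}\,(s^2/m)^{1/\alpha-1/2}$ & \ref{thm:liht}, \ref{thm:lower}\\ \hline
Efficient, $u$ unknown locations & $\sigma\sqrt{s/m}+\sigma\sqrt{u/m}\,(u^2/m)^{1/\alpha-1/2}$ & \ref{thm:lower}, \ref{thm:pks}\\ \hline
\end{tabular}
\end{center}
Thus a polynomial gap opens for every $\alpha<2$, and enough prior information closes it. The computational lower bounds are unconditional within the models described in Section~\ref{sec:bg}. We do not prove hardness for all polynomial-time algorithms.

Section~\ref{sec:bg} fixes the setting. Section~\ref{sec:liht} presents the self-tuned algorithm and its guarantee. Section~\ref{sec:limits} establishes the statistical and computational limits, Section~\ref{sec:pks} treats prior information, and Section~\ref{sec:conc} concludes.

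\section{Background and Motivation}\label{sec:bg}

\subsection{Sampling model and partially known support}
Throughout, $m\le n$ and $|\Phi_{ij}|\le K$ with $K\ge1$. The entries of $z$ are independent copies of a symmetric variable $Z$, and are independent of $\Phi$. The letters $c,C$ denote positive constants whose values may change. The RIP constant $\delta_s$ is the smallest number such that
\[
\big|m^{-1}\|\Phi v\|_2^2-\|v\|_2^2\big|\le\delta_s\|v\|_2^2\quad\text{for all $s$-sparse }v.
\]
In the \emph{random Hadamard ensemble}, $n=2^d$ and
\[
y_i=f_{x_0}(a_i)+z_i,\qquad f_x(a)=\sum_{\xi\in\F_2^d}x_\xi(-1)^{\xi\cdot a},
\]
where the $a_i$ are independent and uniform in $\F_2^d$. Here $K=1$ and $\E_a f_x(a)^2=\|x\|_2^2$. If $m\ge Cs\log^3n$, then $\delta_{3s}\le1/5$ with probability $1-o(1)$~\cite{HR}.

Prior information is modeled by a known index set $T_0$ of size $k\le s$~\cite{VL,Jac}. The signal belongs to
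\[
\Sigma=\{x:\ |\supp(x)\setminus T_0|\le s-k\}.
\]
The operator $H^{T_0}_{s-k}$ keeps the entries in $T_0$ and the $s-k$ largest other entries. It is a Euclidean projection onto $\Sigma$. Ordinary CS is the case $k=0$.

\subsection{Lorentzian iterative hard thresholding}
LIHT gives a residual $r_i$ the weight $\gamma^2/(\gamma^2+r_i^2)$. Define the weighted residual, entrywise, and the average weight removed by
\[
\psi_\gamma(r_i)=\frac{\gamma^2r_i}{\gamma^2+r_i^2},\qquad
D_\gamma(r)=\frac1m\sum_{i=1}^m\frac{r_i^2}{\gamma^2+r_i^2}.
\]
Theorems 1 and 2 of~\cite{CB} assert geometric convergence for a fixed $\gamma$. They cannot hold as stated. Since $|\psi_\gamma|\le\gamma/2$, the first iterate is bounded independently of $x_0$, so it cannot halve the error of a large noiseless signal. The proof uses that weights at most one cannot move a Gram matrix farther from the identity, which is false. We therefore give a new analysis, in which the scale follows the current error. The following function determines where the scale comes to rest.

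\begin{definition}
For $0<\tau<1$, the \emph{Lorentzian scale} of the noise is
\[
\Gamma(\tau)=\inf\Big\{\gamma>0:\ \E\frac{Z^2}{\gamma^2+Z^2}\le\tau\Big\}.
\]
\end{definition}
It is finite for every law. A symmetric $\alpha$-stable variable has characteristic function $e^{-|\sigma\omega|^\alpha}$. For $\alpha<2$ its tail probability is of order $(\sigma/t)^\alpha$~\cite{ST}, so
\begin{equation}\label{stable}
\Gamma(\tau)\asymp\sigma\tau^{-1/\alpha},\qquad \tau\le1/2,
\end{equation}
with constants depending on $\alpha$.

\subsection{Statistical queries and low-degree tests}
A statistical query decoder~\cite{Kearns,FGRVX} sees the data through averages. It adaptively chooses functions $\phi(a,y)\in[0,1]$ of one measurement. If $\phi$ has mean $\mu$, the oracle $\mathrm{VSTAT}(m)$ returns any number within
\[
\max\big\{1/m,\ \sqrt{\mu(1-\mu)/m}\big\}
\]
of $\mu$. This is the accuracy of an average over $m$ samples. Only the number of queries is restricted, and we call a decoder efficient if this number is polynomial in $n$. The model is designed to capture gradient, reweighting and thresholding iterations with arbitrary losses. We also consider statistics of low samplewise degree~\cite{BBHLS}, which may combine several measurements at a time.

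\section{Lorentzian Iterative Hard Thresholding with a Self-Tuned Scale}\label{sec:liht}

\subsection{Algorithm formulation and stability guarantees}
For a small absolute constant $c_0$, set
\[
\kappa=10^6K\sqrt s,\qquad \tau=\min\Big\{10^{-10},\ \frac{c_0m}{K^4s^2\log n}\Big\}.
\]
The constants are not optimized. Start from $x^{(0)}=0$ and $\gamma_0=3\kappa\|y\|_2/\sqrt m$, and return zero if $y=0$. With $r^{(t)}=y-\Phi x^{(t)}$, compute
\begin{align}
x^{(t+1)}&=H^{T_0}_{s-k}\Big(x^{(t)}+\frac1m\Phi^T\psi_{\gamma_t}(r^{(t)})\Big),\label{update}\\
\gamma_{t+1}&=\begin{cases}\gamma_t/2&\text{if }D_{\gamma_t}(r^{(t)})\le\tau,\\ \gamma_t&\text{otherwise.}\end{cases}\label{scale}
\end{align}
Update \eqref{update} is that of~\cite{CB}. Rule \eqref{scale} lowers the scale until about a $\tau$ fraction of the total weight has been removed, and adds $O(m)$ operations per iteration. Gradually tightened weights appear in~\cite{MGJK}, and a related scale equation for the Huber loss appears in~\cite{WZZZ}. The essential choice here is the level $\tau\approx m/s^2$.

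\begin{theorem}\label{thm:liht}
Suppose $\delta_{3s-2k}\le1/5$ and $m\ge CK^2s\log^3n$. For every symmetric noise law, with probability at least $1-1/n$, all $x_0\in\Sigma$ and all $t\ge0$ satisfy
\begin{equation}\label{bound}
\|x_0-x^{(t)}\|_2\le 3\cdot2^{-t}\frac{\|y\|_2}{\sqrt m}+\eta\,\Gamma(\tau/8),
\qquad \eta=C_1K\sqrt{\frac{\tau s\log n}{m}}\le\frac1{10\kappa},
\end{equation}
where $C$ and $C_1$ are absolute constants.
\end{theorem}

The RIP condition is slightly weaker than the one proposed in~\cite{CB}. For $\alpha$-stable noise and $K=1$, \eqref{stable} shows that the last term in \eqref{bound} is of order
\[
\sigma\sqrt{\frac{s\log n}{m}}\ \max\Big\{1,\frac{s^2\log n}{m}\Big\}^{1/\alpha-1/2}.
\]

\subsection{Convergence analysis}
We need two propositions. The first applies Maurey's empirical method, as in~\cite{RV}, to the large entries of $\Phi v$. Assume $K^2s\le n$. Let $\mathcal U$ be the set of $2s$-sparse unit vectors, and let
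\[
\mathcal L=\{2^j:\ j\ge-1,\ 2^j\le K\sqrt{2s}\},\qquad N_\ell=C_2K^2s\,\ell^{-2}\log^2n .
\]
Then $|\mathcal L|\le C\log n$, and $\sum_{\ell\in\mathcal L}e^{-N_\ell}\le n^{-2}$ for large $C_2$. Every entry $e$ of $\Phi v$, $v\in\mathcal U$, has $|e|\le K\sqrt{2s}$ and hence obeys
\begin{equation}\label{layers}
e^2\le\frac14+\sum_{\ell\in\mathcal L}4\ell^2\,\mathbf 1\{|e|\ge\ell\}.
\end{equation}

\begin{proposition}\label{prop:cover}
For each $\ell\in\mathcal L$ there is a set $\mathcal W_\ell\subset\{-1,0,1\}^m$ of size at most $e^{N_\ell}$, determined by $\Phi$, with the following property. For every $v\in\mathcal U$, some $w\in\mathcal W_\ell$ satisfies
\[
|(\Phi v)_i|\ge\ell\ \Rightarrow\ w_i\ne0,\qquad w_i\neq0\ \Rightarrow\ w_i(\Phi v)_i\ge\ell/2 .
\]
\end{proposition}
\begin{IEEEproof}
Since $\|v\|_1\le\sqrt{2s}$, the vector $v$ is the mean of a random vector that is either zero or $\pm\sqrt{2s}$ times a coordinate vector. Let $v'$ be the average of $N=\lceil CK^2s\ell^{-2}\log n\rceil$ independent copies. Hoeffding's inequality gives $\|\Phi(v-v')\|_\infty\le\ell/4$ with positive probability. Put $w_i=\operatorname{sign}((\Phi v')_i)\mathbf 1\{|(\Phi v')_i|\ge3\ell/4\}$. There are at most $(2n+1)^N$ possible vectors $v'$.
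\end{IEEEproof}

\begin{proposition}\label{prop:events}
Let $O$ index the $\lfloor10^{-4}m\rfloor$ largest $|z_i|$, with ties broken at random. Under the hypotheses of Theorem~\ref{thm:liht}, the following hold with probability at least $1-1/n$.
\begin{enumerate}
\item[(a)] $\|(\Phi v)_O\|_2^2\le m\|v\|_2^2/50$ for every $(2s-k)$-sparse $v$.
\item[(b)] $\|\Phi^T\psi_\gamma(z)\|_\infty\le CK\gamma\sqrt{\log n}\,\big(\sqrt{mD_\gamma(z)}+1\big)$ for every $\gamma>0$.
\item[(c)] $D_\gamma(z)\le\tau/4$ for every $\gamma>\Gamma(\tau/8)$.
\end{enumerate}
\end{proposition}
\begin{IEEEproof}
We show that each statement fails with probability at most $n^{-2}$.

(a) Let $\nu=10^{-4}$. The set $O$ is uniformly random, so each fixed set $I$ satisfies
\[
\E\,2^{|O\cap I|}=\sum_{I'\subset I}\Pr(I'\subset O)\le(1+\nu)^{|I|}\le2^{2\nu|I|}.
\]
By Markov's inequality and a union bound, $|O\cap\supp w|\le2\nu\|w\|_0+3N_\ell$ for all $\ell$ and all $w\in\mathcal W_\ell$. For every $v\in\mathcal U$, Proposition~\ref{prop:cover} then gives
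\[
\#\{i\in O:|(\Phi v)_i|\ge\ell\}\le2\nu\,\#\{i:|(\Phi v)_i|\ge\ell/2\}+3N_\ell .
\]
Sum \eqref{layers} over $O$ and use $\sum_\ell\ell^2\mathbf 1\{|e|\ge\ell/2\}\le16e^2/3$. The result is
\[
\|(\Phi v)_O\|_2^2\le\nu m/4+43\nu\|\Phi v\|_2^2+CK^2s\log^3n.
\]
This is at most $m/50$ when $\|\Phi v\|_2^2\le1.2m$.

(b) Condition on the $|z_i|$, so that the signs are independent and uniform. Let $u_\gamma$ have entries $|\psi_\gamma(z_i)|/\gamma$. Then $\|u_\gamma\|_2^2\le mD_\gamma(z)$. Each entry is unimodal in $\gamma$ and lies in $[0,1/2]$. The curve $\gamma\mapsto u_\gamma$ therefore has $L_1$ length at most $m$, and $m+1$ of its points approximate it within $L_1$ distance one. Apply Hoeffding's inequality to these points and the $n$ columns. The approximation adds at most $K\gamma$.

(c) The limit of $D_\gamma(z)$ as $\gamma\downarrow\Gamma(\tau/8)$ is an average of independent $[0,1]$ variables with mean at most $\tau/8$. By Chernoff's bound it exceeds $\tau/4$ with probability at most $e^{-\tau m/24}\le n^{-2}$. Finally, $D_\gamma$ is nonincreasing in $\gamma$.
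\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:liht}]
The constant $C_1$ is fixed by Proposition~\ref{prop:events}(b). Choose $c_0$ so that $\eta\le1/(10\kappa)$, and then $C$ so that $\tau m\ge1$ and $\kappa\sqrt\tau\ge4$. We work on the event of Proposition~\ref{prop:events}.

\emph{One step.} Let $x,x'\in\Sigma$, $h=x_0-x$ and $\Omega=T_0\cup\supp x_0\cup\supp x'$. Suppose that
\begin{equation}\label{inv}
\kappa\|h\|_2\le\gamma\quad\text{and}\quad D_\gamma(z)\le16\tau .
\end{equation}
We claim that
\begin{equation}\label{step}
\Big\|\Big(h-\frac1m\Phi^T\psi_\gamma(z+\Phi h)\Big)_\Omega\Big\|_2\le0.225\|h\|_2+\eta\gamma/4 .
\end{equation}
By \eqref{inv}, $\|\Phi h\|_\infty\le\gamma/100$. Also, at most $10001\cdot16\tau m\le10^{-4}m$ indices have $|z_i|>\gamma/100$, so they all lie in $O$. Differentiation gives $0\le1-\psi'_\gamma(r)\le\min\{3r^2/\gamma^2,9/8\}$. Hence
\[
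\psi_\gamma(z+\Phi h)=\psi_\gamma(z)+(I-E)\Phi h,
\]
where $E$ is diagonal and $0\le E_{ii}\le0.0012+\frac98\mathbf 1\{i\in O\}$. The vector in \eqref{step} is the restriction to $\Omega$ of
\[
\Big(I-\frac1m\Phi^T\Phi\Big)h+\frac1m\Phi^TE\Phi h-\frac1m\Phi^T\psi_\gamma(z).
\]
The first term contributes at most $0.2\|h\|_2$, since $|\Omega\cup\supp h|\le3s-2k$. Both $\Omega$ and $\supp h$ have size at most $2s-k$. By Cauchy--Schwarz and part (a), the second term contributes at most $(0.0012\cdot1.2+\frac9{400})\|h\|_2\le0.025\|h\|_2$. Part (b) bounds the third by $\eta\gamma/4$. This proves \eqref{step}.

\emph{Initialization.} Put $X=\|x_0\|_2$, $Y=\|y\|_2/\sqrt m$ and $\gamma=\kappa\max\{X,3Y\}$. We may assume $\gamma>0$. Then
\[
\sqrt{D_\gamma(z)}\le\frac{\|z\|_2}{\gamma\sqrt m}\le\frac{Y+1.1X}{\gamma}\le\frac{1.5}\kappa\le\sqrt\tau,
\]
so \eqref{inv} holds at $x=0$. Since $\|\psi_\gamma(y)\|_2\le\|y\|_2$, inequality \eqref{step} with $x'=0$ gives
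\[
X\le1.1Y+0.225X+\max\{X,3Y\}/40.
\]
This forces $X\le3Y$. Thus $\gamma=\gamma_0$, and \eqref{inv} holds at time zero.

\emph{Induction.} Let $h^{(t)}=x_0-x^{(t)}$ and assume \eqref{inv} at time $t$. Let $v$ be the argument of the thresholding operator in \eqref{update}, and take $x'=x^{(t+1)}$. The projection property gives $\|(x'-v)_\Omega\|_2\le\|(x_0-v)_\Omega\|_2$. Therefore
\begin{equation}\label{rec}
\|h^{(t+1)}\|_2\le2\|(x_0-v)_\Omega\|_2\le0.45\|h^{(t)}\|_2+\eta\gamma_t/2\le\frac{\gamma_t}{2\kappa}.
\end{equation}
This preserves the first part of \eqref{inv}. The map $r\mapsto r/\sqrt{\gamma^2+r^2}$ is $1/\gamma$-Lipschitz, so
\[
\Big|\sqrt{D_{\gamma_t}(r^{(t)})}-\sqrt{D_{\gamma_t}(z)}\Big|\le1.1/\kappa\le\sqrt\tau/2 .
\]
If the scale is halved, then $D_{\gamma_t/2}(z)\le4D_{\gamma_t}(z)\le16\tau$. Otherwise the scale is unchanged and $D_{\gamma_t}(z)>\tau/4$, so $\gamma_t\le\Gamma(\tau/8)$ by part (c). In both cases \eqref{inv} persists. It also follows that $\gamma_t\le\max\{2^{-t}\gamma_0,\Gamma(\tau/8)\}$ for all $t$. Substituting this in \eqref{rec} gives $\|h^{(t)}\|_2\le2^{-t}\gamma_0/\kappa+\eta\Gamma(\tau/8)$ by induction.
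\end{IEEEproof}

\section{Statistical and Computational Limits}\label{sec:limits}
In this section $k=0$. We first show that the tails of the noise cost nothing if computation is unlimited. We then show that efficient statistical query decoders must pay what LIHT pays.

\subsection{Recovery with unlimited computation}
The following estimator is in the spirit of regression depth~\cite{RH}. Let $\mathcal W$ consist of all $w\in\mathcal W_\ell$, $\ell\in\mathcal L$, with $\|w\|_0\ge m/(16\ell^2|\mathcal L|)$. Let $\hat x$ minimize
\[
Q(x)=\max_{w\in\mathcal W}\big|\operatorname{median}\{w_i(y-\Phi x)_i:\ w_i\ne0\}\big|
\]
over $s$-sparse vectors.

\begin{theorem}\label{thm:stat}
Suppose $\delta_{2s}\le1/2$ and $\Pr(|Z|\le\Delta)\ge CK\sqrt{s\log^3n/m}$. With probability at least $1-1/n$, every $s$-sparse $x_0$ satisfies $\|\hat x-x_0\|_2\le8\Delta$.
\end{theorem}
\begin{IEEEproof}
Write $2\nu=\Pr(|Z|\le\Delta)$. For $w\in\mathcal W$ taken from level $\ell$, symmetry and Hoeffding's inequality show that the median of the $w_iz_i$ leaves $[-\Delta,\Delta]$ with probability at most $2e^{-2\nu^2\|w\|_0}\le2e^{-2N_\ell}$. With the stated probability, all these medians lie in $[-\Delta,\Delta]$. In particular $Q(x_0)\le\Delta$.

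Let $x\ne x_0$ be $s$-sparse and $v=(x_0-x)/\|x_0-x\|_2$. Since $\|\Phi v\|_2^2\ge m/2$, inequality \eqref{layers} gives a level $\ell$ reached by at least $m/(16\ell^2|\mathcal L|)$ of the $|(\Phi v)_i|$. The corresponding $w$ of Proposition~\ref{prop:cover} belongs to $\mathcal W$, and $w_i(\Phi v)_i\ge1/4$ on its support. Hence $Q(x)\ge\|x-x_0\|_2/4-\Delta$. The continuous function $Q$ therefore has a minimizer, and every minimizer is within $8\Delta$ of $x_0$.
\end{IEEEproof}

For $\alpha$-stable noise and $m\ge CK^2s\log^3n$, the error is $O(K\sigma\sqrt{s\log^3n/m})$. This is optimal up to logarithms when $K=O(1)$. Indeed, stable laws have finite Fisher information, so Assouad's lemma~\cite{Tsy} gives the usual lower bound $c\sigma\sqrt{s/m}$ even if the support is known.

\subsection{Optimality of the Lorentzian algorithm}
\begin{definition}
The noise is a \emph{Gaussian scale mixture of range $s^B$} if $Z=SG$, where $G$ is standard normal, $S>0$ is independent of $G$, and some number $S_+$ satisfies
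\[
\Pr(S>S_+)\le s^{-2},\qquad S_+\,\E[1/S]\le s^B .
\]
\end{definition}
The law may depend on $s$. Any fixed Gaussian scale mixture with a bounded density and a finite moment of some positive order qualifies for some $B$ and all large $s$. Symmetric $\alpha$-stable laws are such mixtures~\cite{ST}, and one can take $B=3/\alpha$.

\begin{theorem}\label{thm:lower}
Fix $B\ge1$ and $0<\epsilon<1$, and let $s\to\infty$. Consider the random Hadamard ensemble with $n\ge s^{4B+5}$ and $s\le m<s^{2-\epsilon}$. Let the noise be any Gaussian scale mixture of range $s^B$, and put $J=\lfloor\frac{\epsilon}{100}\log_2s\rfloor$. There is a random $s$-sparse signal $x_0$ with the following properties.
\begin{enumerate}
\item[(a)] For every decoder making at most $n^J$ queries to $\mathrm{VSTAT}(m)$, with probability $1-o(1)$ there are valid answers on which its output satisfies
\[
\|\hat x-x_0\|_2\ge\Gamma(m/s^{2-\epsilon})/\sqrt s .
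\]
\item[(b)] Let $\E_0$ refer to independent samples $(a_i,y_i)$ with the same marginals but with $y_i$ independent of $a_i$. Every sum $W$ of square-integrable functions of at most $J$ of the $m$ samples satisfies $|\E W-\E_0W|\le o(1)\sqrt{\operatorname{Var}_0W}$.
\end{enumerate}
\end{theorem}

The hard signal has measurements that vanish outside a union of cosets of a hidden subspace. Such signals are relatives of the Dirac comb~\cite{DS}, and subspaces are known obstacles to the RIP of Hadamard matrices~\cite{BLLMR}. We spread the nonzero measurements over a fine grid, so that they resemble noise impulses at one scale $L$. This costs only a logarithmic factor in sparsity. The next proposition measures the resemblance. For $\zeta\in\F_2^b$ let
\[
g(\zeta)=L\sum_{j=1}^b2^{-j}(-1)^{\zeta_j}.
\]
Let $p$ be the density of $Z$ and put $p_g(y)=\E_\zeta\,p(y-g(\zeta))$, with $\zeta$ uniform.

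\begin{proposition}\label{prop:chi}
If $q=\Pr(L\le S<2L)>0$ and $2^b\ge2L\,\E[1/S]$, then $\int p_g^2/p\le C/q$.
\end{proposition}
\begin{IEEEproof}
Let $\varphi_S$ be the $N(0,S^2)$ density. Split $p=p_1+p_2$ according to whether $S<L$ or $S\ge L$. For $|t|\le L$, Cauchy--Schwarz gives
\[
\int\frac{p_2(y-t)^2}{p_2(y)}\,dy\le\E\Big[\mathbf 1\{S\ge L\}\int\frac{\varphi_S(y-t)^2}{\varphi_S(y)}\,dy\Big]
=\E\big[\mathbf 1\{S\ge L\}e^{t^2/S^2}\big]\le e.
\]
By convexity, $\int(p_2)_g^2/p\le e$.

The values of $g$ form a grid of spacing $2^{1-b}L$ in $(-L,L)$. Since $\varphi_S$ is unimodal, $(p_1)_g\le1/(2L)+2^{-b}\E[1/S]\le1/L$. For $|y|>2L$ we also have $(p_1)_g(y)\le\varphi_L(|y|-L)$, because $\varphi_S(t)$ increases with $S$ when $S\le|t|$. Finally, $p\ge q\varphi_L/2$. Integrating separately over $|y|\le2L$ and $|y|>2L$ gives $\int(p_1)_g^2/p\le C/q$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:lower}]
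Constants may depend on $B$, and $s$ is large.

\emph{Choice of the noise scale.} In this proof let $\tau=m/s^{2-\epsilon}\ge1/s$ and $\gamma=\Gamma(\tau)$. Since $Z\ne0$ almost surely,
\[
\tau=\E\frac{Z^2}{\gamma^2+Z^2}\le\E\min\{1,S^2/\gamma^2\}.
\]
Except with probability $2s^{-2}$, the variable $S$ lies between $s^{-2}/\E[1/S]$ and $S_+$. This range is covered by $O(\log s)$ dyadic intervals. Hence there is $L\le S_+$ such that $q=\Pr(L\le S<2L)$ satisfies
\begin{equation}\label{qL}
q\min\{1,L^2/\gamma^2\}\ge c\tau/\log s .
\end{equation}
Take $b=\lceil\log_2(2s^B)\rceil$, so that Proposition~\ref{prop:chi} applies. Let $r$ be the largest integer with $b2^r\le s$, and set $R=r+b$. Then $4R\le d$. Put $\nu=qs^{1-\epsilon/2}/m$. We have $\nu\le s^{-\epsilon/2}$, and \eqref{qL} gives $\nu2^r\ge s^{\epsilon/2-o(1)}$.

\emph{The signal.} For each $\theta\in\F_2^r$, draw independently a Bernoulli$(\nu)$ variable $\iota_\theta$ and a uniform $\beta_\theta\in\F_2^b$. For $\omega=(\omega_1,\omega_2)\in\F_2^r\times\F_2^b$ define
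\[
A_\omega=2^{-r}\sum_\theta\iota_\theta(-1)^{\omega_1\cdot\theta+\omega_2\cdot\beta_\theta}.
\]
Its mean is zero unless $\omega=0$. Each summand has variance at most $\nu$, and $\nu2^r\gg R$. By Bernstein's inequality and a union bound, we can fix the $\iota_\theta$ and $\beta_\theta$ so that
\begin{equation}\label{table}
\nu/2\le A_0\le2\nu,\qquad A_\omega^2\le C\nu R2^{-r}\quad(\omega\ne0).
\end{equation}
Let $F(\theta,\zeta)=\iota_\theta\,g(\zeta+\beta_\theta)$. Choose a uniformly random surjective linear map $M:\F_2^d\to\F_2^R$, and define $x_0$ by
\[
f_{x_0}(a)=F(Ma).
\]
The function $F$ is a sum of $b$ terms, each a function of $\theta$ times one character $(-1)^{\zeta_j}$. Thus $x_0$ has at most $b2^r\le s$ nonzero entries. They lie in $V\setminus\{0\}$, where $V$ is the row space of $M$. By \eqref{qL} and \eqref{table},
\begin{equation}\label{norm}
\|x_0\|_2^2=A_0\,\E g^2\ge\frac{\nu L^2}{8}\ge\frac{c\,s^{\epsilon/2}}{\log s}\cdot\frac{\gamma^2}{s}\ge\frac{4\gamma^2}{s}.
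\end{equation}

\emph{Pairwise correlations.} Expand the conditional density of $y$ in characters:
\[
p(y-F(\theta,\zeta))=\sum_\omega\hat p_\omega(y)(-1)^{\omega_1\cdot\theta+\omega_2\cdot\zeta}.
\]
The marginal density of $y$ is $\hat p_0$. It does not depend on $M$, and $\hat p_0\ge(1-A_0)p\ge p/2$. For $\omega\neq0$, subtracting $p(y)$ and shifting $\zeta$ by $\beta_\theta$ gives
\[
\hat p_\omega(y)=A_\omega\,\E_\zeta\big[(-1)^{\omega_2\cdot\zeta}\big(p(y-g(\zeta))-p(y)\big)\big].
\]
Hence $|\hat p_\omega|\le|A_\omega|(p_g+p)$. Proposition~\ref{prop:chi} and \eqref{table} yield
\[
\int\frac{\hat p_\omega^2}{\hat p_0}\le\frac{C\nu R2^{-r}}{q}\le\frac{s^{-\epsilon/3}}m .
\]
The likelihood ratio of one sample with respect to the law defining $\E_0$ is
\[
\Lambda_M(a,y)=1+\sum_{\omega\ne0}\frac{\hat p_\omega(y)}{\hat p_0(y)}(-1)^{(M^T\omega)\cdot a}.
\]
For an independent copy $M'$, let $\chi=\E_0[(\Lambda_M-1)(\Lambda_{M'}-1)]$. Only the frequencies in $V\cap V'$ contribute, so $m|\chi|\le|V\cap V'|\,s^{-\epsilon/3}$. A union bound over linearly independent $j$-tuples in $V$ gives
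\[
\Pr(\dim(V\cap V')\ge j)\le2^{Rj}\,2^{(R-d)j}\le n^{-j/2}.
\]
Taking $j=10J$, we conclude that
\begin{equation}\label{corr}
\Pr\big(m|\chi|>s^{-\epsilon/5}\big)\le n^{-5J},\qquad\text{and }m|\chi|\le n\text{ always}.
\end{equation}

\emph{Part (a).} We follow the correlation method of~\cite{FGRVX}. Fix a query $\phi$. Let $\mu_0$ and $v_0$ be its mean and variance under $\E_0$, and let $\mu_M$ be its mean given $M$. Let $\mathcal B$ be the set of $M$ with $(\mu_M-\mu_0)^2>v_0/(2m)$, and let $\pi=\Pr(\mathcal B)$. The set is empty if $v_0=0$. Otherwise, since $\mu_M-\mu_0=\E_0[(\Lambda_M-1)(\phi-\mu_0)]$, Cauchy--Schwarz gives
\[
\frac{\pi^2v_0}{2m}\le\big(\E_M[\mathbf 1_{\mathcal B}(M)|\mu_M-\mu_0|]\big)^2
\le v_0\,\E_{M,M'}\big[\mathbf 1_{\mathcal B}(M)\mathbf 1_{\mathcal B}(M')|\chi|\big].
\]
By \eqref{corr}, $\pi^2/2\le\pi^2s^{-\epsilon/5}+n^{1-5J}$, so $\pi\le2n^{-2J}$. For $M\notin\mathcal B$,
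\[
(\mu_M-\mu_0)^2\le\frac{\mu_0(1-\mu_0)}{2m}\le\frac{\max\{\mu_M(1-\mu_M),\,|\mu_M-\mu_0|\}}{m},
\]
which makes $\mu_0$ a valid answer.

Fix the decoder's random bits and answer every query with $\mu_0$. The queries and the output $\hat x$ are then independent of $M$, and all answers are valid except with probability $2n^{-J}$. If $\|\hat x-x_0\|_2<\|x_0\|_2/2$, then $\|\hat x_{V\setminus\{0\}}\|_2>\|\hat x\|_2/3$. Each nonzero frequency lies in $V$ with probability at most $2^{R-d}$. By Markov's inequality, this event has probability at most $9\cdot2^{R-d}=o(1)$. Now (a) follows from \eqref{norm}.

\emph{Part (b).} The likelihood ratio of the $m$ samples is
\[
\sum_{I\subset\{1,\dots,m\}}\E_M\prod_{i\in I}\big(\Lambda_M(a_i,y_i)-1\big).
\]
These terms are orthogonal under $\E_0$, and those with $|I|>J$ are orthogonal to $W$. By \eqref{corr}, the terms with $1\le|I|\le J$ have total squared norm
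\[
\sum_{t=1}^J\binom mt\E\chi^t\le\sum_{t\ge1}s^{-\epsilon t/5}+Jn^{-4J}=o(1).
\]
Cauchy--Schwarz completes the proof.
\end{IEEEproof}

Theorems~\ref{thm:liht} and~\ref{thm:lower} combine into the main result.

\begin{corollary}
Consider the random Hadamard ensemble, with the noise and $n$ as in Theorem~\ref{thm:lower}. Let $m_*(\rho)$ be given by \eqref{mstar}, and suppose $m_*(\rho)\le cs^2$.
\begin{enumerate}
\item[(a)] If $m\ge C(s\log^3n+m_*(\rho)\log n)$, then with probability $1-o(1)$ the iteration \eqref{update}--\eqref{scale} recovers every $s$-sparse signal to accuracy $\rho$, in $O(\log(2+\|y\|_2/\rho))$ steps.
\item[(b)] If $s\le m<s^{-\epsilon}m_*(\rho)$, then no decoder making $n^J$ queries to $\mathrm{VSTAT}(m)$ guarantees accuracy $\rho$ with constant probability.
\end{enumerate}
\end{corollary}
\begin{IEEEproof}
In case (a), $\tau/8\ge m_*(\rho)/s^2$, so $\Gamma(\tau/8)\le\rho\sqrt s$ and the last term of \eqref{bound} is below $\rho/2$. In case (b), $m/s^{2-\epsilon}<m_*(\rho)/s^2$, so $\Gamma(m/s^{2-\epsilon})>\rho\sqrt s$.
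\end{IEEEproof}

For $\rho\ge\sigma/\sqrt s$, Gaussian noise gives the familiar $m_*\asymp s\sigma^2/\rho^2$, while $\alpha$-stable noise gives $m_*\asymp s^{2-\alpha/2}(\sigma/\rho)^\alpha$. With Cauchy noise and $\rho=\sigma$, the efficient threshold is $s^{3/2}$. Theorem~\ref{thm:stat} needs only $O(s\log^3n)$ measurements for the same task.

\section{Optimal Robust Recovery with Prior Information}\label{sec:pks}
Let $u=s-k$ be the number of unknown locations. The set $\Sigma$ contains all $u$-sparse vectors, so Theorem~\ref{thm:lower} applies with $u$ in place of $s$. In particular, knowing a fixed percentage of the support, short of all of it, does not change the exponents for stable noise. We now show that the lower bound in terms of $u$ is attained however small $u$ is.

\begin{theorem}\label{thm:pks}
Fix $0<\alpha<2$, $0<\epsilon<1$ and $A\ge2$, and let $s\to\infty$. Consider the random Hadamard ensemble with $s^{1+\epsilon}\le m\le s^2$ and $n\le s^A$, and symmetric $\alpha$-stable noise with known $\alpha$ and $\sigma$. There is an algorithm, consisting of $O(1)$ thresholding iterations, such that for each $x_0\in\Sigma$ with $\|x_0\|_2\le\sigma s^A$, with probability $1-o(1)$,
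\begin{equation}\label{pks}
\|\hat x-x_0\|_2\le s^\epsilon\sigma\left[\sqrt{\frac sm}+\sqrt{\frac um}\Big(\frac{u^2}m\Big)^{1/\alpha-1/2}\right].
\end{equation}
\end{theorem}

The idea is to make the error on $T_0$ almost purely random. Its measurements are then evenly spread and cannot imitate impulses. For this we replace $\psi_\gamma$ by a bounded score whose bias is removed by deconvolution, in the spirit of corrected scores~\cite{Stef}.

\begin{IEEEproof}
Take $\sigma=1$. Replacing $u$ by $\max\{u,\lceil\sqrt m\rceil\}\le s$ changes \eqref{pks} by at most a constant factor, so assume $u\ge\sqrt m$. The symbol $\lesssim$ hides constants and powers of $\log n$. Put
\[
\lambda=s^{\alpha\epsilon/20},\qquad\vartheta=\frac{\sqrt m}{\lambda^3u},\qquad\bar\gamma=\vartheta^{-2/\alpha}>1 .
\]
Note that $m\ge s\lambda^{10}$. Choose a constant integer $N$ with $\lambda^N\ge\max\{\bar\gamma,\lambda s^{A+1},s^A/\vartheta\}$, and then a constant integer $N'$ with $\lambda^{N-N'}\le n^{-4}$.

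\emph{The algorithm.} A Vandermonde system gives coefficients $b_j$ such that $P(t)=\sum_{j=1}^{N'}b_j\sin(jt)$ satisfies $|P(t)-t|\le C|t|^{N'}$ for $|t|\le1$. For $\gamma\ge1$ let
\[
\tilde\psi_\gamma(r)=\gamma\sum_{j=1}^{N'}b_j\,e^{(j/\gamma)^\alpha}\sin(jr/\gamma).
\]
Then $\E\tilde\psi_\gamma(t+Z)=\gamma P(t/\gamma)$ and $|\tilde\psi_\gamma(r)|\le C\min\{|r|,\gamma\}$.

Start from $x=0$ and run through the scales $\gamma=\lambda^N,\lambda^{N-1},\dots,1$. At each scale use a fresh batch $(\Phi',y')$ of $m'=\lfloor m/(N+1)\rfloor$ measurements to compute
\[
v=x+\frac1{m'}\Phi'^T\tilde\psi_\gamma(y'-\Phi'x),\qquad
x^+=\begin{cases}H^{T_0}_u(v)&\text{if }\gamma\ge\bar\gamma,\\ v_{T_0}+x_{T_0^c}&\text{if }\gamma<\bar\gamma.\end{cases}
\]

\emph{Bias and fluctuation.} Let $h=x_0-x$ and $h^+=x_0-x^+$. Write $x_0-v=\beta+e$, where $\beta$ is the conditional mean given the earlier batches. Then $f_\beta=f_h-\gamma P(f_h/\gamma)$. The function $t-P(t)$ is Lipschitz, so
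\begin{equation}\label{bias}
h=h'+h'',\quad\|f_{h'}\|_\infty\le\gamma/\lambda\quad\Longrightarrow\quad\|\beta\|_2\le n^{-3}+C\|h''\|_2 .
\end{equation}
With probability $1-o(1)$, Bernstein's inequality and a union bound give, at every iteration,
\begin{equation}\label{fluct}
\|e\|_\infty\lesssim\frac{\|h\|_2+\gamma^{1-\alpha/2}}{\sqrt m}+\frac\gamma m,
\qquad\|f_{e_{T_0}}\|_\infty\lesssim\gamma\sqrt{\frac km}.
\end{equation}
The first bound uses $\E\min\{Z^2,\gamma^2\}\le C\gamma^{2-\alpha}$. The second uses that, for each fixed $a$, the kernel $\sum_{\xi\in T_0}(-1)^{\xi\cdot(a+a_i)}$ is bounded by $k$ and has second moment $k$.

\emph{Scales $\gamma\ge\bar\gamma$.} We maintain $\|f_h\|_\infty\le\gamma/\lambda$ and $\|h\|_2\le\vartheta\gamma$. Both hold initially by the choice of $N$. Since $\gamma^{-\alpha/2}\le\vartheta$, inequalities \eqref{bias} and \eqref{fluct} give $\|x_0-v\|_\infty\lesssim\gamma/(\lambda^3u)$.

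Thresholding at most doubles this error. Indeed, if a nonzero entry of $x_0$ is discarded, then an entry of $v$ at least as large is kept where $x_0$ vanishes. Also, $h^+$ has at most $2u$ nonzero entries outside $T_0$. Hence
\begin{align*}
\|f_{h^+}\|_\infty&\le\|h^+_{T_0^c}\|_1+\|f_{e_{T_0}}\|_\infty+\|\beta\|_1\lesssim\gamma/\lambda^3,\\
\|h^+\|_2&\lesssim\sqrt s\,\gamma/(\lambda^3u)=\vartheta\gamma\sqrt{s/m}\le\vartheta\gamma/\lambda^5 .
\end{align*}
For large $s$, both invariants therefore hold at the next scale $\gamma/\lambda$. The last of these iterations has $\gamma<\lambda\bar\gamma$, so it leaves $\|h^+_{T_0^c}\|_2\lesssim\bar\gamma/\sqrt u$.

\emph{Scales $\gamma<\bar\gamma$.} The vector $h_{T_0^c}$ no longer changes. We maintain a decomposition $h=h'+h''$ with $\|f_{h'}\|_\infty\le\gamma/\lambda$ and $\|h''\|_2\lesssim\bar\gamma/\sqrt u$, starting with $h''=0$. After an iteration, take $e_{T_0}$ as the new $h'$ and $\beta_{T_0}+h_{T_0^c}$ as the new $h''$. The two properties persist by \eqref{fluct} and \eqref{bias}, because the number of iterations is constant.

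The last iteration has $\gamma=1$, so its $e_{T_0}$ has $L_2$ norm $\lesssim\sqrt{k/m}$. Thus
\[
\|\hat x-x_0\|_2\lesssim\sqrt{k/m}+\bar\gamma/\sqrt u=\sqrt{k/m}+s^{0.3\epsilon}\,u^{-1/2}(u^2/m)^{1/\alpha},
\]
which implies \eqref{pks}.
\end{IEEEproof}

The first term of \eqref{pks} is unavoidable for any estimator. If the second term exceeds it by a power of $s$, then $m\le u^{2-\epsilon'}$ for some $\epsilon'>0$. For $n\ge s^{12/\alpha+5}$, Theorem~\ref{thm:lower} and \eqref{stable} then show that efficient statistical query decoders cannot improve the second term by a power of $s$. At the level of exponents, prior information therefore closes the gap exactly when
\[
u^{4-\alpha}\le s^\alpha m^{2-\alpha}.
\]
For Cauchy noise the condition is $u\le(sm)^{1/3}$.

\section{Concluding Remarks}\label{sec:conc}
With fewer than $s^2$ Hadamard measurements, the accuracy of efficient robust recovery is governed by one number, the Lorentzian scale at which a fraction $m/s^2$ of the weight is removed. LIHT finds this scale from the data and converges geometrically. For Gaussian scale mixtures of polynomial range, no efficient statistical query method saves a power of $s$ in the number of measurements, whatever loss it uses. Under stable noise an unrestricted estimator does polynomially better, and the computational penalty depends only on the unknown part of the support.

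These statements concern worst-case signals, and typical signals may be easier. Theorem~\ref{thm:pks} also requires the noise parameters, which Theorem~\ref{thm:liht} does not. Two questions remain open here: whether \eqref{pks} can be attained without that knowledge, and whether the lower bound can be extended to all polynomial-time algorithms by a reduction from a standard hard problem.

\end{document}
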